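\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\title{A Lower Bound for Refuting Near-Logarithmic Cliques\\
from the Hardness of Sparse Noisy Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

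\begin{document}
\maketitle

\begin{abstract}
We prove that, if sparse noisy parities are hard to learn, then no polynomial-time
algorithm can certify that a random graph from $G(n,1/2)$ has no clique of size
$C\log n$, for any constant $C$. The same holds for every size $(\log n)^{1+o(1)}$.
The assumption is that no single polynomial bounds the learning time for all constant
sparsities and noise rates. It follows from the corresponding assumption for learning
juntas. To our knowledge, this is the first hardness result for clique refutation in
$G(n,1/2)$ that covers all efficient algorithms and assumes nothing about planted
subgraphs. Under the same assumption, neither the clique number nor the chromatic
number has a constant-factor approximation algorithm whose expected running time on
$G(n,1/2)$ is polynomial.

The proof builds a pseudorandom graph with a clique of size $(\log n)^{1+\eps}$ by
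hiding parities inside parities. The result is for the refutation variant of planted
clique. It does not reach cliques of polynomial size or the standard planted clique
distribution.
\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}

The largest clique in $G(n,1/2)$ has $(2+o(1))\log n$ vertices with high probability.
(Logarithms are to base $2$.) Efficient algorithms seem unable to verify anything close
to this for a given graph. The best bound they are known to certify has order
$\sqrt n$, which is also the smallest order at which they are known to find a clique
that has been added to the graph \cite{AKS98}. This gap is the subject of the
\emph{planted clique} problem \cite{Kar76,Jer92,Kuc95}.

The problem is now a standard source of hardness in statistics \cite{BR13,BB20}, game
theory \cite{HK11} and cryptography \cite{JP00}. Some of these applications need only
cliques of size $O(\log n)$. Reductions \emph{to} planted clique are much scarcer. The
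ones we know start from its own relatives, such as other formulations of the problem
\cite{JP00,HS24} or its hypergraph version \cite{LZ20}.

The evidence for hardness has therefore come from restricted models of computation.
Barak, Hopkins, Kelner, Kothari, Moitra and Potechin \cite{BHKKMP19} proved that the
Sum-of-Squares (SoS) hierarchy of degree $o(\log n)$ certifies no bound better than
$n^{1/2-o(1)}$; see \cite{Pan21,XFQT26} for later refinements. Such results leave open
that an algorithm of a different kind does far better, and this has happened for other
planted problems \cite{BLRS26,Mao26}. As far as we know, even a polynomial-time
certificate for the bound $3\log n$ was not known to contradict any standard assumption
outside the planted subgraph family.

We show that it would contradict a basic assumption of learning theory. In the
\emph{sparse noisy parity} problem with sparsity $w$ and bias $\beta$, there is an
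unknown set $S\subseteq[q]$ of size $w$. The learner draws independent examples
$(x,\,e\prod_{i\in S}x_i)$, where $x$ is uniform in $\pmo^q$ and $e$ is an independent
sign with mean $\beta$. It must find $S$.

\begin{hypothesis}[Sparse noisy parity]\label{hyp}
For every $c$ there are an integer $w\ge 2$ and a rational $\beta\in(0,1)$ such that no
randomized $O(q^c)$-time algorithm finds $S$ with probability at least $2/3$ for all
large $q$ and all $S$.
\end{hypothesis}

The algorithms we know of take time $q^{\Omega(w)}$ \cite{Val15}, and the hypothesis
asks only that the exponent be unbounded. By a reduction of Feldman, Gopalan, Khot and
Ponnuswami \cite{FGKP09}, recalled in Appendix~\ref{app:juntas}, the hypothesis holds
unless there is a single $c$ such that, for every $w$, all Boolean functions of $w$ out
of $q$ variables can be learned from uniform examples in time $O(q^c)$. This is the
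\emph{junta} problem \cite{MOS04}, whose hardness has long been used in cryptography
\cite{BFKL93,ABW10}.

Say that a randomized algorithm \emph{certifies} a graph property if, for all large $n$,
it accepts $G(n,1/2)$ with probability at least $2/3$, and accepts each $n$-vertex graph
that lacks the property with probability at most $1/3$.

\begin{theorem}[Main Theorem]\label{thm:main}
Assume Hypothesis~\ref{hyp}, and let $\omega=\omega(n)\le(\log n)^{1+o(1)}$. Then no
polynomial-time algorithm certifies that a graph has no clique of size $\omega$.
\end{theorem}

In particular, under the hypothesis one cannot efficiently certify that a random graph
is $O(\log n)$-Ramsey. The proof also gives the following.

\begin{corollary}\label{cor}
Assume Hypothesis~\ref{hyp}, and let $\omega\le(\log n)^{1+o(1)}$.
\begin{enumerate}
\item[(a)] For every constant $\eta>0$, no polynomial-time algorithm certifies that every
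$\omega$ vertices have at most $n^{1-\eta}$ common neighbors.
\item[(b)] No polynomial-time algorithm certifies that the chromatic number exceeds
$n/\omega$.
\item[(c)] No algorithm that approximates the clique number of every graph within a
factor $(\log n)^{o(1)}$ has polynomial expected running time on $G(n,1/2)$. The same
holds for the chromatic number.
\end{enumerate}
\end{corollary}

The gap in (a) is nearly as large as possible, since for $\omega\ge2\log n$ the true
bound is $O(\log n)$. For the problems in (c), Krivelevich and Vu \cite{KV02} achieve
the factor $O(\sqrt n/\log n)$.

\begin{remark}[What is and is not proved]
Planted clique has search, decision and refutation variants, which are compared in the
introduction of \cite{BHKKMP19}. Theorem~\ref{thm:main} is about refutation, the variant
to which SoS lower bounds most directly apply. The two results are incomparable. The
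bound of \cite{BHKKMP19} is unconditional and nearly reaches $\sqrt n$, for one family of
algorithms. Ours is conditional and stops at $(\log n)^{1+o(1)}$, for all
polynomial-time algorithms. We do not prove hardness of search or decision under the
standard planted clique distribution. Section~\ref{sec:decision} gives a decision lower
bound for a standard planted \emph{biclique} distribution in a narrow range.
\end{remark}

\paragraph{Related work.}
Cliques of size below $(2-\Omega(1))\log n$ occur naturally, and Juels and Peinado
\cite{JP00} showed that planting one changes the distribution little. At larger sizes
any hiding must be computational. Nagda and Raghavendra \cite{NR25} construct very
well hidden planted distributions, assuming the planted clique conjecture itself.
\emph{Counting} cliques in random graphs is hard under worst-case assumptions
\cite{BBB19}, but a certification algorithm need not count. Bresler and Harbuzova
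\cite{BH26} relate noisy XOR to tensor PCA; in their problem the equations are sparse,
while in ours the secret is.

\section{Planted Clique and Hidden Parities}

Barak et al.\ contrast the strong local constraints of random XOR with the weak global
constraints of planted clique. Our reduction passes from one kind to the other. A parity
on the neighborhoods of $w$ vertices is a strong local constraint for someone who knows
those vertices. An observer who cannot locate them sees almost nothing.

The refutation variant gives us the freedom needed to use this. A certification
algorithm must reject \emph{every} graph with a large clique. It therefore distinguishes
$G(n,1/2)$ from any distribution on such graphs, and we may design that distribution.
This approach is known as computationally quiet planting; see \cite{BKW20}. Our main
result follows from the next statement, which is unconditional.

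\begin{theorem}\label{thm:quiet}
For every integer $w\ge2$ and rational $\beta\in(0,1)$ there are a rational $\eps>0$ and
distributions $\cD_n$ on $n$-vertex graphs, samplable in time $O(n^3)$, such that the
following hold for all large $n$.
\begin{enumerate}
\item With probability at least $1-\exp(-n^{1/3})$, a graph from $\cD_n$ has a clique of
size at least $(\log n)^{1+\eps}$ whose vertices have $n^{1-o(1)}$ common neighbors.
\item Given $\delta>0$ and access to a test that distinguishes $\cD_n$ from $G(n,1/2)$
with advantage at least $\delta$, one can solve sparse noisy parity with sparsity $w$,
bias $\beta$ and $\lfloor\sqrt n\rfloor$ variables with probability $9/10$. This takes
$O(n^2/\delta^2)$ calls to the test and $O(n^5/\delta^2)$ further time.
\end{enumerate}
\end{theorem}

The exponents in these running times do not depend on $w$ or $\beta$. To defeat a given
polynomial-time algorithm, we choose $w$ and $\beta$ after seeing its exponent. The
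constant $\eps$ shrinks as $w$ grows, which is the source of the $o(1)$ in
Theorem~\ref{thm:main}.

\section{Hiding a Clique: A Technical Overview}

\subsection{Warm Up}

The greedy algorithm \cite{GM75} keeps a clique together with its \emph{pool} of common
neighbors, and repeatedly moves a vertex from the pool to the clique. Each move halves
the pool, so it stops after about $\log n$ moves. Say that a set of vertices has
\emph{cost} $h$ if adding it shrinks the pool by a factor $2^h$. The total budget is
$\log n$. We want sets whose cost is much smaller than their size.

View the edges between some candidate vertices and the pool as a sign matrix, with a
column for each candidate. If $w$ columns satisfy a parity with bias $\beta$, then a row
is all ones on them with probability $2^{-w}(1+\beta)$. Their cost is $w-\gamma$, where
$\gamma=\log(1+\beta)$. This correlation between parities and conjunctions is familiar
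from agnostic learning \cite{Fel12}. But $w$ must be large for the parity to be hidden,
and then the saving does not even bring us to $2\log n$.

One would like to put many overlapping parities on the same few columns. It is not clear
how to base this on the hardness of one parity. A reduction that inserts the second
parity must simulate the first, so it already knows where those columns are.

\subsection{The Main Construction}

Instead we plant \emph{disjoint} parities on most of the columns, one at a time. This
divides the columns into polynomially many independent \emph{blocks} of size $w$. The
reduction knows the blocks. But a choice of $w$ blocks is a new secret, with as much
room to hide as the first. So we treat the blocks as variables and repeat.

For this to help, the saving must grow with the cost. Suppose a block has cost $h$. In
each row we give it a uniform $h$-bit seed, and generate its entries so that they are
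all ones whenever the seed is. We then impose the \emph{same} hidden parity on each of
the $h$ seed positions. This needs only $h$ examples per row, all with one secret. The
merged block has $w$ times the size and only $w-\gamma$ times the cost. After $r$ levels
the size is $w^r$ and the cost is about $(w-\gamma)^r$.

All merges at a level draw on a common supply of blocks. Consequently the number of
columns is $O(qw^r)$, where separate decoys for each merge would require about $q^r$.
This is what keeps the exponent of the reduction independent of $w$. Finally we run the
greedy algorithm on blocks, generating the graph as we go.

The blocks are a noisy analogue of Elias's products of parity-check codes \cite{Eli54}.
Planting many sparse parity checks by a hybrid argument appears in the pseudorandom
codes of Christ and Gunn \cite{CG24}. What we add is the recursion on blocks and its use
to build cliques.

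\section{Preliminaries}

\subsection{General Notation}

We encode edges by $+1$ and non-edges by $-1$. The all-ones string of any length is
$\one$, and $\delta_\one$ is the point mass on it. The \emph{advantage} of a test is the
absolute difference of its acceptance probabilities under two distributions. Implied
constants, and the meaning of ``large $n$'', may depend on $w$ and $\beta$. We sample
rational probabilities exactly, so the running times of our samplers and reductions are
expectations. Stopping a learner at ten times its expected time bound gives a worst-case
bound and loses at most $1/10$ in success probability.

\subsection{Sparse Noisy Parity}

Let $U$ be the uniform distribution on $\pmo^q$. For a $w$-set $S\subseteq[q]$, let
$P_S$ be the distribution with density $1+\beta\prod_{i\in S}x_i$ with respect to $U$.
The examples with label $+1$, which are half of all examples in expectation, have
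distribution $P_S$. So we may assume access to samples from $P_S$. The following
search-to-decision reduction is folklore.

\begin{lemma}\label{lem:search}
Suppose that a test distinguishes independent samples of $P_S$, for a uniformly random
$w$-set $S$, from independent samples of $U$ with advantage at least $\Delta$. Then every
$S$ can be found with probability $9/10$ using $O(q\Delta^{-2}\log q)$ runs of the test.
\end{lemma}

\begin{proof}
Fix $i\in[q]$, and replace coordinate $i$ of each sample by a fresh random sign. The
result has distribution $U$ if $i\in S$, and $P_S$ otherwise. In each run, also apply
one fresh random permutation to the coordinates of all the samples. Let $p_i$ be the
resulting acceptance probability, and let $p_0$ be the acceptance probability on $U$.
Then $p_i=p_0$ for $i\in S$, and $|p_i-p_0|\ge\Delta$ for $i\notin S$. By Hoeffding's
inequality, the stated number of runs estimates all of $p_0,\dots,p_q$ to within
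$\Delta/5$ with probability $9/10$. These estimates determine $S$.
\end{proof}

\section{The Planted Distribution}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Parameters.} Fix $w$ and $\beta$.
\begin{itemize}
\item $g\ge2$ is an integer with $(1+\beta)^g\ge2$. The number $\alpha\in(0,1)$ is
defined by $w^{1-\alpha}=w-1/g$, and $\eps$ is a rational in $(0,\alpha/7]$.
\item The costs are $h_0=1$ and $h_{j+1}=wh_j-\lfloor h_j/g\rfloor$.
\item The final block size $b=w^r$ is the largest power of $w$ that is at most
$(\log n)^{1/3}$. Its cost is $h=h_r$.
\item $q=\lfloor\sqrt n\rfloor$, and each round uses $m=2qb$ columns.
\item There are $T=\lfloor(\log n)^{1-\eps}/h\rfloor$ rounds. The pool sizes are
$n_t=\lfloor n2^{-(h+2)t}\rfloor$.
\end{itemize}
\end{minipage}}
\end{center}

Induction gives $1\le h_j\le w^j$. Hence $(h+2)T\le3(\log n)^{1-\eps}$, and
\begin{equation}\label{eq:sizes}
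m=n^{1/2+o(1)},\qquad n_t\ge n_T=n^{1-o(1)}\quad\text{for }0\le t\le T .
\end{equation}

\subsection{Blocks}

\begin{definition}[Block distributions]\label{def:mu}
We define distributions $\mu_j$ on $\pmo^{w^j}$ and randomized maps
$F_j:\pmo^{h_j}\to\pmo^{w^j}$. Let $\mu_0$ be uniform. Given $\mu_j$, set
$F_j(\one)=\one$. For $s\ne\one$, let $F_j(s)$ be a fresh sample from
\[
\nu_j=\frac{\mu_j-2^{-h_j}\delta_\one}{1-2^{-h_j}} .
\]
To define $\mu_{j+1}$, draw a $w\times h_j$ sign matrix with independent columns, each
equal to $y\in\pmo^w$ with probability $2^{-w}(1+\beta y_1\cdots y_w)$. Let
$s_1,\dots,s_w$ be its rows. Then $\mu_{j+1}$ is the law of the concatenation
$(F_j(s_1),\dots,F_j(s_w))$.
\end{definition}

\begin{lemma}\label{lem:mu}
For every $j$ we have $\mu_j(\one)\ge2^{-h_j}$, so $\nu_j$ is a probability
distribution. If $s$ is uniform, then $F_j(s)$ has law $\mu_j$. Moreover,
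$h_j\le3w^{(1-\alpha)j}$.
\end{lemma}

\begin{proof}
The first claim holds for $j=0$. If it holds for $j$, then $F_j$ and $\mu_{j+1}$ are well
defined, and
\[
\mu_{j+1}(\one)\ge\Pr[s_1=\dots=s_w=\one]=2^{-wh_j}(1+\beta)^{h_j}
\ge2^{-wh_j+\lfloor h_j/g\rfloor}=2^{-h_{j+1}} .
\]
For uniform $s$, the law of $F_j(s)$ is $2^{-h_j}\delta_\one+(1-2^{-h_j})\nu_j=\mu_j$.
Finally, put $\lambda=w-1/g\ge3/2$. Then
$h_{j+1}+2\le\lambda h_j+3\le\lambda(h_j+2)$, so $h_j\le3\lambda^j$.
\end{proof}

Let $A$ be a set of $m$ vertices. A \emph{block of level $j$} is an ordered tuple of
$w^j$ distinct vertices of $A$. A \emph{configuration} $\cC$ is a partition of $A$ into
blocks. A \emph{$\cC$-row} is a random element of $\pmo^A$ that is independent across the
blocks of $\cC$ and has law $\mu_j$ on each block of level $j$. We order blocks by their
least vertex.

\begin{definition}[Merging process]\label{def:merge}
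Start from the configuration $\cC_0$ of singletons. For $j=0,\dots,r-1$, repeat the
following as long as there are at least $q$ blocks of level $j$. Call the first $q$ of
them \emph{candidates}, choose a uniformly random set of $w$ candidates, and replace them
by their concatenation, in order. Let $\cC_i$ be the configuration after $i$ merges, and
let $L$ be the total number of merges.
\end{definition}

\begin{lemma}\label{lem:merge}
The number $L$ does not depend on the random choices, and $L<m$. The configuration
$\cC_L$ has at least $q$ blocks of level $r$.
\end{lemma}

\begin{proof}
The number of blocks at each level evolves deterministically, and every merge lowers the
total number of blocks. Let $m_j$ be the number of level-$j$ blocks ever formed. For
$j<r$, fewer than $q$ of them remain unmerged, so $m_{j+1}\ge(m_j-q)/w$. As $w\ge2$, this
gives $m_{j+1}+q\ge(m_j+q)/w$. Hence $m_r\ge m/b-q=q$.
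\end{proof}

\subsection{Definition of $\cD_n$}

\begin{definition}[The distribution $\cD_n$]\label{def:D}
Start with $V_0=[n]$ and with no pair of vertices assigned a sign. For $t=0,\dots,T-1$,
perform round $t$ as follows.
\begin{enumerate}
\item Let $A_t$ be the first $m$ vertices of $V_t$, and let $B_t=V_t\setminus A_t$.
\item Run the merging process on $A_t$ to obtain $\cC_L$.
\item Give the pairs inside $A_t$ independent uniform signs. For each $v\in B_t$, give
the pairs between $v$ and $A_t$ the signs of an independent $\cC_L$-row.
\item Let $K_t$ be the first level-$r$ block of $\cC_L$ that is a clique. Let $V_{t+1}$
be the first $n_{t+1}$ common neighbors of $K_t$ in $B_t$. If there is no such block, or
there are too few common neighbors, declare \emph{failure} and skip the remaining rounds.
\end{enumerate}
At the end, give all unassigned pairs independent uniform signs.
\end{definition}

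Round $t$ assigns only pairs inside $V_t$ that meet $A_t$, and $V_{t+1}\subseteq B_t$.
So no pair is assigned twice.

The tables of $\mu_0,\dots,\mu_r$ have at most $2^b=n^{o(1)}$ entries each. By
Definition~\ref{def:mu}, they have common denominators $D_j$ with
$\log D_{j+1}\le w\log D_j+O(w^j)$, so their entries have $O(rb)$ bits. They can
therefore be computed by enumeration in time $n^{o(1)}$. It follows that $\cD_n$ can be
sampled in time $O(n^3)$.

\subsection{Proof of Main Theorem}

The two properties that we need are proved in Sections~\ref{sec:clique}
and~\ref{sec:hybrid}.

\begin{lemma}\label{lem:clique}
For large $n$, failure has probability at most $\exp(-n^{1/3})$. If there is no failure,
then $K_0\cup\dots\cup K_{T-1}$ is a clique of size at least $(\log n)^{1+\eps}$ with at
least $n_T$ common neighbors.
\end{lemma}

\begin{lemma}\label{lem:hybrid}
Suppose that a test distinguishes $\cD_n$ from $G(n,1/2)$ with advantage $\delta$. Then
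samples of $P_S$, for a uniformly random $w$-set $S\subseteq[q]$, can be distinguished
from samples of $U$ with advantage $\delta/(TL)$, using one call to the test and $O(n^3)$
further time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:quiet}]
The first part is Lemma~\ref{lem:clique} together with \eqref{eq:sizes}. For the second,
combine Lemmas~\ref{lem:hybrid} and~\ref{lem:search}. Since $TL\le n^{1/2+o(1)}$, the
number of calls is $O(q(TL)^2\delta^{-2}\log q)=O(n^2/\delta^2)$. Each call takes
$O(n^3)$ time to prepare.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that there is a certification algorithm with running time $O(n^a)$. Take any $w$
and $\beta$, and let $\eps$ and $\cD_n$ be as in Theorem~\ref{thm:quiet}. For large $n$
we have $\omega\le(\log n)^{1+\eps}$, so the algorithm accepts $\cD_n$ with probability
at most $1/3+o(1)$. Its advantage is therefore at least $1/4$. Given a large $q$, apply
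Theorem~\ref{thm:quiet} with $n=q^2$. This finds $S$ in time
$O(n^{a+2}+n^5)=O(q^{2a+10})$. The exponent is the same for all $w$ and $\beta$,
contradicting Hypothesis~\ref{hyp}.
\end{proof}

\section{$\cD_n$ Contains a Large Clique}\label{sec:clique}

\begin{proof}[Proof of Lemma~\ref{lem:clique}]
Condition on reaching round $t$, on the earlier rounds, and on the configuration $\cC_L$
of this round. By Lemma~\ref{lem:merge} there are at least $q$ disjoint blocks of level
$r$. Each is a clique independently, with probability at least $2^{-b^2}=n^{-o(1)}$. So
the probability that none is a clique is at most $\exp(-n^{1/2-o(1)})$.

Now condition also on the signs inside $A_t$, which determine $K_t$. The rows indexed by
$B_t$ are still independent $\cC_L$-rows. By Lemma~\ref{lem:mu}, each vertex of $B_t$ is
adjacent to all of $K_t$ with probability at least $2^{-h}$. By \eqref{eq:sizes}, the
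expected number of such vertices is at least
\[
(n_t-m)2^{-h}\ge\tfrac34\,n2^{-(h+2)t}\,2^{-h}\ge3n_{t+1}.
\]
By the Chernoff bound, there are fewer than $n_{t+1}$ of them with probability at most
$\exp(-n_{t+1}/2)$. A union bound over the $T\le\log n$ rounds proves the first claim.

Suppose that there is no failure. Each $K_t$ is a clique that is completely joined to
$V_{t+1}$, and $V_{t+1}$ contains all later blocks $K_{t'}$ as well as $V_T$. So the
union of the blocks is a clique of size $Tb$, and $V_T$ consists of common neighbors.
Since $h\le b\le(\log n)^{1/3}$, we have $T\ge(\log n)^{1-\eps}/(2h)$. Using
$h\le3b^{1-\alpha}$ and $b\ge(\log n)^{1/3}/w$, we get
\[
Tb\ \ge\ \frac{(\log n)^{1-\eps}\,b^{\alpha}}{6}
\ \ge\ \frac{(\log n)^{1-\eps+\alpha/3}}{6w}\ \ge\ (\log n)^{1+\eps}
\]
for large $n$, because $\alpha/3>2\eps$.
\end{proof}

\section{$\cD_n$ is Pseudorandom}\label{sec:hybrid}

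\subsection{Simulating One Merge}

We first show that rows can be generated for a merge without knowing which blocks are
merged. Let $\cC$ be a configuration with candidates $X_1,\dots,X_q$ of level $j$. For a
$w$-set $S\subseteq[q]$, let $\cC^S$ be the result of merging the blocks $X_a$ with
$a\in S$.

\begin{lemma}\label{lem:step}
There is a randomized map, depending on $\cC$ but not on $S$, that turns $h_j$
independent samples of $U$ into a $\cC$-row, and turns $h_j$ independent samples of $P_S$
into a $\cC^S$-row. It runs in time $m\cdot n^{o(1)}$.
\end{lemma}

\begin{proof}
Let the samples be $x^1,\dots,x^{h_j}\in\pmo^q$. Give candidate $a$ the seed
$s_a=(x^1_a,\dots,x^{h_j}_a)$, and write $F_j(s_a)$ on $X_a$. Fill every other block of
$\cC$ with an independent sample from its block distribution.

Under $U$, the seeds are independent and uniform. By Lemma~\ref{lem:mu}, the candidates
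then receive independent samples of $\mu_j$, and we obtain a $\cC$-row.

Under $P_S$, the seeds with $a\notin S$ are uniform, mutually independent, and
independent of the seeds with $a\in S$. So those candidates again receive independent
samples of $\mu_j$. The seeds with $a\in S$ are the rows of a $w\times h_j$ matrix with
exactly the law in Definition~\ref{def:mu}. Hence the concatenation of their blocks
receives an independent sample of $\mu_{j+1}$, and we obtain a $\cC^S$-row.
\end{proof}

\subsection{The Hybrid Argument}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
For $0\le t<T$ and $0\le i\le L$, define a distribution $\cH_{t,i}$ on graphs as follows.
Perform rounds $0,\dots,t-1$ of Definition~\ref{def:D}. If there has been no failure,
perform steps 1--3 of round $t$, but stop the merging process after $i$ merges and use
$\cC_i$-rows. In either case, give all unassigned pairs independent uniform signs.

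A $\cC_0$-row is uniform, and step 4 assigns no signs. Therefore
\begin{equation}\label{eq:chain}
\cH_{0,0}=G(n,1/2),\qquad \cH_{t,L}=\cH_{t+1,0}\ \ (t<T-1),\qquad \cH_{T-1,L}=\cD_n .
\end{equation}

The distinguisher chooses $t\in\{0,\dots,T-1\}$ and $i\in\{0,\dots,L-1\}$ uniformly.
With its own randomness it performs rounds $0,\dots,t-1$. If there has been no failure,
it performs the first $i$ merges of round $t$, which determine the candidates for the
next merge. For each $v\in B_t$, it generates the signs between $v$ and $A_t$ by applying
Lemma~\ref{lem:step} to $\cC_i$ and fresh input samples. In either case it gives all
unassigned pairs uniform signs, and runs the test on the resulting graph. This takes
$O(n^3)$ time.

If the samples come from $U$, the graph has law $\cH_{t,i}$. If they come from $P_S$ for
a uniformly random $S$, then $\cC_i^S$ has the law of $\cC_{i+1}$ given $\cC_i$, and the
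rows are independent given $S$. So the graph has law $\cH_{t,i+1}$. Let $p_{t,i}$ be the
probability that the test accepts $\cH_{t,i}$. By \eqref{eq:chain}, the advantage is
\[
\frac1{TL}\Big|\sum_{t=0}^{T-1}\sum_{i=0}^{L-1}(p_{t,i+1}-p_{t,i})\Big|
=\frac{|p_{T-1,L}-p_{0,0}|}{TL}=\frac{\delta}{TL}.\qedhere
\]
\end{proof}

\section{The Decision Variant for Unbalanced Bicliques}\label{sec:decision}

In $\cD_n$ the edges leaving the clique are correlated, so $\cD_n$ is not the standard
planted distribution. With a single merge, and a narrow choice of parameters, we can
reach a standard distribution.

Let $\cB(n,k,\rho)$ be the following distribution. Start from a uniform $n\times n$ sign
matrix. Select $k$ uniformly random columns, select each row independently with
probability $\rho$, and set the selected submatrix to $+1$.

\begin{theorem}\label{thm:decision}
Assume Hypothesis~\ref{hyp}. For every $c$ there are $\theta>0$ and sequences
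$k=(1+\theta)\log n+O(1)$ and $\rho=\Theta(n^{\theta-1})$ with the following properties.
The distribution $\cB(n,k,\rho)$ is at total variation distance $1-o(1)$ from uniform,
but no $O(n^c)$-time test distinguishes the two with advantage $1/3$ for all large $n$.
\end{theorem}

\begin{proof}
Take $w$ and $\beta$ from Hypothesis~\ref{hyp} for the exponent $2c+10$. A learner can
add noise to its examples, so we may assume that $\beta\le1/2$. Then
$\gamma=\log(1+\beta)<2/3$. Put
\[
\ell=\Big\lfloor\frac{\log n}{w-\gamma/2}\Big\rfloor,\qquad k=w\ell,\qquad
\rho=\frac{(1+\beta)^\ell-1}{(2^\ell-1)^w},\qquad \theta=\frac{\gamma}{2w-\gamma}.
\]
These satisfy $k=(1+\theta)\log n+O(1)$ and
$n\rho=\Theta(2^{\gamma\ell/2})=\Theta(n^\theta)$. With probability $1-o(1)$, the planted
submatrix has at least $n\rho/2$ rows. A uniform matrix has such a submatrix with
probability at most $n^k(n2^{-k})^{n\rho/2}=o(1)$. This proves the first claim.

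For the second, set aside $q=\lfloor\sqrt n\rfloor$ disjoint groups of $\ell$ columns.
Generate each row from $\ell$ fresh input samples in $\pmo^q$, as follows. Let
$z_a\in\{0,1\}$ indicate that coordinate $a$ equals $+1$ in all of them. On group $a$,
write $\one$ if $z_a=1$, and a uniformly random other string if $z_a=0$. Fill the
remaining columns uniformly. Finally, permute the columns of the matrix at random.
Samples of $U$ produce a uniform matrix.

Consider samples of $P_S$, before the permutation. The entries outside the groups in $S$
are uniform and independent of the rest. Any $w-1$ of the variables $(z_a)_{a\in S}$ are
independent with mean $2^{-\ell}$, and all $w$ equal $1$ with probability
$2^{-w\ell}(1+\beta)^\ell$. These facts determine their joint law. The density of a row
with respect to the uniform distribution is therefore
\[
f=1+\rho\prod_{a\in S}(2^\ell z_a-1).
\]
Write $z_J=\prod_{a\in J}z_a$. A row of $\cB(n,k,\rho)$ with the same selected columns
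has density $f'=1-\rho+\rho2^{w\ell}z_S\ge1/2$. The difference is
\[
f-f'=\rho\Big(1+\sum_{J\subsetneq S}(-1)^{w-|J|}\,2^{\ell|J|}z_J\Big).
\]
Under the uniform distribution, $2^{\ell|J|}z_J$ has $L^2$ norm $2^{\ell|J|/2}$. So the
$\chi^2$-divergence of $f$ from $f'$ is at most $2\cdot4^w\rho^22^{(w-1)\ell}$. The
Kullback--Leibler divergence is at most the $\chi^2$-divergence and adds over rows. For
the whole matrix it is thus
\[
O\big(n\rho^22^{(w-1)\ell}\big)=O\big(2^{(3\gamma/2-1)\ell}\big)=o(1).
\]
By Pinsker's inequality, the permuted matrix is within total variation distance $o(1)$ of
$\cB(n,k,\rho)$. Given a test as in the theorem, Lemma~\ref{lem:search} with $n=q^2$
would find $S$ in time $O(q^{2c+10})$, a contradiction.
\end{proof}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Corollary~\ref{cor}}

In each part, suppose that the algorithm exists. Fix arbitrary $w$ and $\beta$, and take
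$\eps$ from Theorem~\ref{thm:quiet}. We produce a test for the distributions of that
theorem whose running time and inverse advantage are polynomial, with exponents
independent of $w$ and $\beta$. This contradicts Hypothesis~\ref{hyp}, as in the proof of
Theorem~\ref{thm:main}.

\paragraph{Part (a).}
With probability $1-o(1)$, a graph from $\cD_n$ has $\omega$ vertices with more than
$n^{1-\eta}$ common neighbors. So the certification algorithm itself has advantage at
least $1/4$.

\paragraph{Part (b).}
Let $N$ be large, let $p\in[N,2N]$ be prime, and put $n=Np$. Let
$K=\lceil(\log N)^{1+\eps}\rceil$ and $d=\lceil(N/K)\ln K\rceil\le N$. On the vertex set
$\{0,\dots,N-1\}\times\mathbb{F}_p$, consider the $dp$ lines
\[
\{(i,a+si):0\le i<N\},\qquad a\in\mathbb{F}_p,\quad 0\le s<d .
\]
Each vertex lies on $d$ lines, and two lines share at most one vertex. Place an
independent, randomly relabeled sample of $\cD_N$ on each line, and give all other pairs
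uniform signs. Call the resulting graph $G$.

With probability $1-o(1)$, every sample has a $K$-clique. Condition on this, and choose
one such clique in each sample before relabeling. The chosen cliques are independent
uniformly random $K$-subsets of their lines. A given vertex lies in none of them with
probability $(1-K/N)^d\le1/K$. By Markov's inequality, with probability $1-o(1)$ at most
$n(\ln K)/K$ vertices are uncovered. Covering these by singletons, we cover the vertices
of $G$ by at most
\[
dp+\frac{n\ln K}{K}\le\frac{3n\ln K}{K}\le\frac{n}{(\log n)^{1+\eps/2}}
\]
cliques. So the complement $\overline G$ has chromatic number at most
$n/(\log n)^{1+\eps/2}\le n/\omega$ with probability $1-o(1)$.

If the lines carry samples of $G(N,1/2)$ instead, then $\overline G$ has law $G(n,1/2)$.
The certification algorithm distinguishes the two cases with advantage at least $1/4$.
To test an $N$-vertex graph, place a random relabeling of it on a uniformly chosen line.
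Use $\cD_N$ on the earlier lines and $G(N,1/2)$ on the later ones, and run the algorithm
on the complement. By telescoping, this distinguishes $\cD_N$ from $G(N,1/2)$ with
advantage at least $1/(4dp)\ge1/(8N^2)$.

\paragraph{Part (c).}
Stop the algorithm at ten times its expected time bound, and reject if it has not halted.
With high probability, $G(n,1/2)$ has no clique or independent set of size $3\log n$. In
particular, its chromatic number is at least $n/(3\log n)$.

For the clique number, accept if the estimate is at most $(\log n)^{1+\eps/2}$. This test
accepts $G(n,1/2)$ with probability at least $9/10-o(1)$, and $\cD_n$ with probability
$o(1)$. For the chromatic number, accept if the estimate is at least
$n/(\log n)^{1+\eps/4}$. This test separates $G(n,1/2)$ from the graph $\overline G$ of
part (b) in the same way, and we conclude as in that part. \qed

\subsection{From Juntas to Parities}\label{app:juntas}

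For completeness, we recall the argument of \cite{FGKP09}. Suppose that
Hypothesis~\ref{hyp} fails with exponent $c$, and let $f:\mathbb{F}_2^q\to\pmo$ depend on
$w$ variables. Then $f$ has at most $2^w$ nonzero Fourier coefficients $\hat f(a)$. Each
is a multiple of $2^{1-w}$, and each such $a$ has weight at most $w$. The coefficients of
weight at most $1$ can be estimated directly.

Choose a uniform matrix $M\in\mathbb{F}_2^{(w+1)\times q}$ and a uniform
$u\in\mathbb{F}_2^{w+1}$. Replace each example $(x,f(x))$ by
\[
(x',y')=\big(x+M^{\mathsf T}v,\ f(x)(-1)^{\langle u,v\rangle}\big),
\]
with a fresh uniform $v\in\mathbb{F}_2^{w+1}$. Then $x'$ is uniform, and
\[
\E[y'\mid x']=\sum_{a:\,Ma=u}\hat f(a)(-1)^{\langle a,x'\rangle}.
\]
By pairwise independence, each nonzero coefficient is the only one in this sum with
probability at least $2^{-w-2}$. In that event the new examples are, up to a global sign,
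examples of the parity $a$ with bias $|\hat f(a)|$. Adding noise to halve the bias makes
it less than $1$.

Run the parity learner for each of the finitely many possible weights, biases and signs,
and repeat with fresh $M$ and $u$ a number of times depending only on $w$. With
probability $9/10$, the outputs include every $a$ of weight at least $2$ with
$\hat f(a)\ne0$. Estimating their coefficients and rounding recovers $f$. The total time
is $O(q^{\max(c,2)})$, with an exponent independent of $w$.

\end{document}
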